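\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HS}{\mathrm{HS}}
\allowdisplaybreaks

\begin{document}

\title{How many grid points does a check of the functional linear model need?\\
Minimax bounds for additive departures and Gaussian predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Liu, Sun, Li and Kong check the functional linear model with a test that asks for $M\gg n^{1/(2r)}$ grid points on each of $n$ curves of smoothness $r$. We study what an arbitrary test can achieve against departures $\int g(X(t))dt$, the form of one of their benchmark alternatives. The predictor is Gaussian with unit variance and a known positive covariance of Sobolev type, $r\ge1/2$ is not an integer, and the readings are noiseless. The regression errors may be heteroscedastic. For bounded $\gamma$-H\"older $g$, $\gamma\ge0$, we determine the minimax separation rate on every grid, up to constants that do not depend on the grid. With $\nu=\gamma+1/(2\min\{r,1\})$, complete curves give the rate $n^{-2\nu/(4\nu+1)}$, and order $n^{2/\{r(4\nu+1)\}}$ points are necessary and sufficient to keep it. This number can be polynomially smaller or larger than $n^{1/(2r)}$. A single reading per curve still gives a polynomial rate. Below the threshold, equal spacing is rate optimal for $r<1$, while for $r>1$ it is better to crowd the points into a short interval. If the bounded integrand may also depend on $t$, no fixed number of points gives a polynomial rate, and for Mat\'ern predictors with $r>1$ the threshold is exactly of order $n^{1/(2r)}$.
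\end{abstract}

\section{Introduction}

The functional linear model (FLM) links a scalar response $Y$ to a random curve $X$ on $\I=[0,1]$ through
\begin{equation}\label{flm}
Y=\mu+\la X,\beta\ra+\eta,\qquad \la X,\beta\ra=\int_0^1X(t)\beta(t)dt,\qquad E(\eta\mid X)=0.
\end{equation}
Checks of this model have been built from marked empirical processes \cite{garcia,cuesta} and from kernel smoothing along projections \cite{patilea}. Shi et al.\ \cite{shi} combine a moment test with a kernel test, and allow each of the $n$ curves to be recorded at only $M$ equally spaced points. For a fixed direction of departure they report power at distance $n^{-k/(2k+1)}$, where $k$ combines the smoothness of the slope and of the predictor. Their condition on the grid is $M\gg n^{1/(2r)}$, where $M^{-r}$ is the error of reconstructing one curve. They give no lower bound. This leaves open whether so many points are needed, whether they are enough for uniform power over a class of departures, and what can be done with fewer.

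One benchmark departure in \cite{shi,cuesta} is $\int X(t)^2e^{-X(t)}dt$. It is an instance of the continuously additive, or functional generalized additive, model \cite{muller,mclean14}. McLean et al.\ \cite{mclean15} test the FLM against that model, Tekbudak et al.\ \cite{tekbudak} compare such tests numerically on dense and sparse grids, and Wang and Ruppert \cite{wang} derive prediction rates from an assumed eigenvalue decay. Minimax theory is available for testing a null slope within the FLM \cite{hilgert}, and for estimating a mean function \cite{caiyuan} or a slope \cite{yanyao} from discretized curves. To our knowledge, separation rates against additive departures have not been determined, even for complete curves.

We therefore test $H_0$, that \eqref{flm} holds, against
\begin{equation}\label{alt}
H_1:\quad Y=\mu+\la X,\beta\ra+\int_0^1F(t,X(t))dt+\eta ,
\end{equation}
mainly for $F(t,x)=g(x)$. The size of a departure is its $L^2$ distance from the FLM as a function of the \emph{whole} curve, although the test sees only the grid. Throughout, $X$ is Gaussian with a known covariance satisfying Assumption A1 below, and the errors satisfy A2. Put
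\[
\tau=1/\min\{r,1\},\qquad \nu=\gamma+\tau/2 .
\]
Our results are the following.
\begin{enumerate}
\item For bounded $\gamma$-H\"older $g$ we find the minimax rate on every grid. The grid enters only through the fraction of time during which the readings determine the curve to a given accuracy.
\item The complete-curve rate is $n^{-2\nu/(4\nu+1)}$. It can be attained with $M$ points if and only if $M\gtrsim n^{2/\{r(4\nu+1)\}}$. The order $n^{1/(2r)}$ is thus more than is needed when $\nu>3/4$, and too small for every test and every grid when $\nu<3/4$.
\item A fixed grid, even a single point, gives a polynomial rate. We obtain the rates of the equally spaced grid and of the best grid. Below the threshold they differ exactly when $r>1$.
\item For bounded measurable $F(t,x)$, no fixed number of points gives a polynomial rate. For stationary predictors with decreasing correlation we find the complete-curve rate and the sharp threshold for $M$. When $r>1$ these are $n^{-1/4}$ and $n^{1/(2r)}$.
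\end{enumerate}

Several tools are classical. Random-sign priors and quadratic statistics come from Ingster's theory \cite{ingster}, including its version for inverse problems \cite{iss}. Hermite expansions of additive functionals are standard \cite{breuer}, and so is the principle that rough paths have smooth occupation densities \cite{geman}. The error of approximating $\int g(X(t))dt$ from a grid is studied in \cite{altmeyer}. What we need in addition is the exact order of the small part that remains visible when this approximation fails. Lemma \ref{lem:eig} provides it for every grid.

Section \ref{sec:method} sets up the problem and constructs the test. Section \ref{sec:asy} states the bounds, Section \ref{sec:num} evaluates them in examples, and Section \ref{sec:disc} discusses their limits. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. We observe $Y_i$ and $X_i(t)$ for $t\in\T$, where the grid $\T\subset\I$ has $M\ge1$ points. We also allow complete curves, written $\T=\I$ and $M=\infty$. We assume the following.

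\medskip\noindent\textbf{A1:} $X$ is a centered Gaussian process with continuous paths. Its covariance $\varrho$ is known, with $\varrho(t,t)=1$ and $\varrho(s,t)>0$. Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{r+1/2}[0,1]$ with an equivalent norm, for some non-integer $r\ge1/2$.

\medskip\noindent\textbf{A2:} $|\mu|\le B$, $\|\beta\|_{L^2}\le B$, $E(\eta\mid X)=0$ and $E(\eta^2\mid X)\le B^2$.

\medskip
A1 holds for Mat\'ern processes of smoothness $r$. The case $r=1/2$ includes, after rescaling, the stationary Ornstein--Uhlenbeck process. By Lemma \ref{lem:sigma}, the reconstruction error on an equally spaced grid is of order $M^{-r}$, so $r$ has the same role as in \cite{shi}. Note that $1\le\tau\le2$.

Fix $L>0$. Let $\G_*$ be the set of Borel functions $F:\I\times\mathbb R\to[-L,L]$, and let $\G_0$ consist of those of the form $F(t,x)=g(x)$. For $\gamma>0$ and $l=\lceil\gamma\rceil-1$, let $\G_\gamma$ consist of the $g\in\G_0$ with $|g^{(l)}(x)-g^{(l)}(y)|\le L|x-y|^{\gamma-l}$. Writing $\|\cdot\|$ for the $L^2$ norm of a random variable, define
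\[
\Delta(F)=\inf_{\mu\in\mathbb R,\ \beta\in L^2}\Big\|\int_0^1F(t,X(t))dt-\mu-\la X,\beta\ra\Big\| .
\]
Fix $\alpha\in(0,1)$. The minimax separation $\delta_n(\G,\T)$ is the infimum of those $\delta$ for which some test satisfies
\[
\sup_{H_0}P(\text{reject})+\sup_{F\in\G,\ \Delta(F)\ge\delta}P(\text{accept})\le\alpha .
\]
Both suprema include all $\mu,\beta,\eta$ allowed by A2. Constants $c,C,n_0$, and those implied by $\asymp$, may depend on $\varrho,\gamma,L,B,\alpha$. They never depend on $n$ or $\T$.

\subsection{The visible part of a departure}

Let $\A$ be the $\sigma$-field generated by $\{X(t):t\in\T\}$. Put $\hat X(t)=E\{X(t)\mid\A\}$, and let $\hat\varrho$ be the covariance of $\hat X$. Define
\[
\sigma(t)=\|X(t)-\hat X(t)\|,\qquad v(u)=\mathrm{Leb}\{t\in\I:\sigma(t)\le1/u\},\quad u>0 .
\]
So $v(u)$ is the fraction of time during which the curve is known to accuracy $1/u$. It is nonincreasing, $v(1)=1$, and $v\equiv1$ for complete curves. Its order can be read from the geometry of the grid.

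\begin{lemma}\label{lem:sigma}
Assume A1 and let $p=\lfloor r\rfloor$. Let $d_1(t)\le d_2(t)\le\cdots$ be the distances from $t$ to the points of a finite grid, with $d_i(t)=1$ for $i>M$. Then
\begin{equation}\label{sigma}
\sigma(t)\asymp d_1(t)\cdots d_p(t)\,d_{p+1}(t)^{r-p}.
\end{equation}
Moreover,
\begin{equation}\label{doubling}
v(au)\ge ca^{-\tau}v(u)\qquad\text{for all }a\ge1,\ u>0 .
\end{equation}
\end{lemma}

Let $\phi$ be the standard normal density and $H_q$ the orthonormal Hermite polynomials. Expand $g=\sum_qg_qH_q$ and $F(t,\cdot)=\sum_qF_q(t)H_q$ in $L^2(\phi)$, and put
\[
\ell_F=\int_0^1\{F(t,X(t))-F_0(t)-F_1(t)X(t)\}dt,\qquad m_F=E(\ell_F\mid\A).
\]
The variable $\ell_F$ is orthogonal to constants and to linear functionals of $X$, so $\Delta(F)=\|\ell_F\|$. We call $m_F$ the visible part of the departure.

\begin{lemma}\label{lem:eig}
Assume A1. For every grid and every $g\in L^2(\phi)$,
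\[
\|m_g\|^2=\sum_{q\ge2}\lambda_q(\T)g_q^2,\qquad
\lambda_q(\T):=\iint\hat\varrho(s,t)^q\,ds\,dt\asymp q^{-\tau/2}v(\sqrt q).
\]
In particular, $\Delta(g)^2\asymp\sum_{q\ge2}q^{-\tau/2}g_q^2$.
\end{lemma}

One basis thus diagonalizes both the departure and its visible part. A component that oscillates at frequency $u=\sqrt q$ keeps a fraction of order $v(u)$ of its variance.

\begin{remark}
Under \eqref{alt} with $F=g$, the residual from the best linear predictor is $\epsilon=\ell_g+\eta$. Hence $E(\epsilon X)=0$ and
\[
E\{\epsilon X(s)X(s')\}=\sqrt2\,g_2\int_0^1\varrho(s,t)\varrho(s',t)dt .
\]
The indicative operator of \cite{shi} is built from these two moments, so it sees only $g_2$. For odd $g$ it vanishes, and by symmetry so does $E(\epsilon\|X\|_{L^2})$, the weighted moment used in their simulations. This is why we use a different statistic.
\end{remark}

\subsection{Test statistic}

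Let $\mathcal S$ be an $N$-dimensional space of bounded functions of $(t,x)$, and put $\V=\{m_\Psi:\Psi\in\mathcal S\}$. Let $\Phi$ be the vector formed by an orthonormal basis of $\V$. It is a known function of the readings.

The first $n_1=\lfloor n/2\rfloor$ observations give a rough linear fit. Let $\xi_0=1$, and let $\xi_1,\xi_2,\ldots$ be the standardized principal component scores of $\hat X$, as many as exist. Put $\hat A=\sum_{j\le\sqrt n}\hat a_j\xi_j$, where $\hat a_j$ is the average of $Y\xi_j$ over these observations. On the other $n_2=n-n_1$ observations, compute $R_i=Y_i-\hat A(X_i)$ and
\begin{equation}\label{stat}
U_n=\frac1{n_2(n_2-1)}\sum_{i\ne j}R_iR_j\,\Phi(X_i)^T\Phi(X_j).
\end{equation}
The test rejects when $U_n>K\sqrt N/n$, for a sufficiently large constant $K$.

For $\G_\gamma$ we use the following space $\mathcal S_D$, where $D\ge1$ is an integer. For each integer $j$ with $|j|\le D^{1/3}$, cut $[j,j+1]$ into $\lceil D/(1+j^2)\rceil$ equal bins. The members of $\mathcal S_D$ are polynomials in $x$ of degree less than $\max\{2,\lceil\gamma\rceil\}$ on each bin, and vanish outside the bins. Thus $\dim\mathcal S_D\le CD$.

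\section{Asymptotic Properties}\label{sec:asy}

\subsection{The rate on an arbitrary grid}

\begin{theorem}\label{thm:main}
Assume A1 and A2, and let $\gamma\ge0$. Let $D_n$ be the largest integer $D$ such that
\[
D^{2\nu+1/2}\le n\,v(D).
\]
Then, for all $n\ge n_0$ and all grids, including $\T=\I$,
\[
\delta_n(\G_\gamma,\T)\asymp D_n^{-\nu}.
\]
The test \eqref{stat} with $\mathcal S=\mathcal S_{D_n}$ attains this rate. The lower bound holds even if it is known that $\mu=0$ and $\beta=0$. If $\gamma\ge1/4+\tau/2$, it also holds when $\eta$ is $N(0,B^2)$ and independent of $X$.
\end{theorem}

For complete curves the rate is $n^{-2\nu/(4\nu+1)}$. This is the one-dimensional testing rate at smoothness $\nu$, so integration along the path adds $\tau/2$ derivatives to $g$. An Ornstein--Uhlenbeck path adds one derivative, while a differentiable path adds only one half. Smoothness assumptions on $\beta$ cannot improve the rate, because the lower bound holds at $\beta=0$.

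\subsection{Number and position of the grid points}

\begin{theorem}\label{thm:grid}
Assume A1 and A2, and let $\gamma\ge0$ and $n\ge n_0$.
\begin{itemize}
\item[(1)] Every nonempty grid satisfies $\delta_n(\G_\gamma,\T)\le Cn^{-2\nu/(4\nu+1+2\tau)}$.
\item[(2)] For the equally spaced grid $\T_M=\{(j-1)/(M-1):1\le j\le M\}$, $M\ge2$,
\[
\delta_n(\G_\gamma,\T_M)\asymp n^{-2\nu/(4\nu+1)}+(nM^{r\tau})^{-2\nu/(4\nu+1+2\tau)}.
\]
\item[(3)] For $M\ge r+1$,
\[
\inf_{|\T|=M}\delta_n(\G_\gamma,\T)\asymp n^{-2\nu/(4\nu+1)}+(nM)^{-2\nu/(4\nu+1+2/r)}.
\]
The lower bound holds for all $M\ge1$. The upper bound is attained by equally spaced points on a subinterval whose length depends on $n$ and $M$.
\item[(4)] Grids of $M=M_n$ points with $\delta_n(\G_\gamma,\T)=O(n^{-2\nu/(4\nu+1)})$ exist if and only if $M\gtrsim M_n^*:=n^{2/\{r(4\nu+1)\}}$.
\end{itemize}
\end{theorem}

Part (1) contrasts with mean estimation, where a common grid leaves an error that no sample size removes \cite{caiyuan}. Here the same function $g$ acts at all times, and the curve is known accurately for a short time around each reading. Those short stretches are enough.

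If $r<1$, then $r\tau=1$ and the rates in (2) and (3) agree. If $r>1$ and $M=o(M_n^*)$, the rate in (3) is strictly faster. It then pays to resolve a short piece of the curve well and to ignore the rest.

The theorem also shows how far the conclusions of \cite{shi}, which concern a fixed direction, can be made uniform over $\G_\gamma$. If $2\nu<k$, no test reaches their distance $n^{-k/(2k+1)}$, even with complete curves. If $2\nu>k(1+2\tau)$, one reading per curve gives a faster rate. For $r>1$ and $\gamma<1/4$, the threshold $M_n^*$ exceeds $n^{1/(2r)}$ by a power of $n$.

\subsection{Time-varying departures}

A departure in $\G_*$ can hide between the readings. For the upper bound we add one assumption, which Mat\'ern processes satisfy.

\medskip\noindent\textbf{A3:} $\varrho(s,t)=\varrho_0(s-t)$, where $\varrho_0$ is nonincreasing on $[0,1]$.

\begin{theorem}\label{thm:surface}
Assume A1 and A2. Put $\rho_n=n^{-\tau/(3\tau+1)}$ and $\rho_{n,M}=\max\{\rho_n,M^{-r\tau/2}\}$.
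\begin{itemize}
\item[(1)] For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $n_\varepsilon$ such that, for $n\ge n_\varepsilon$ and every grid with $M\le\infty$ points,
\[
\delta_n(\G_*,\T)\ge c_\varepsilon\,\rho_n^{\varepsilon}\rho_{n,M}^{1-\varepsilon}.
\]
\item[(2)] If A3 holds and $n\ge n_0$, then $\delta_n(\G_*,\T)\le C\rho_{n,M}$ for $\T=\T_M$ and for $\T=\I$.
\end{itemize}
\end{theorem}

For bounded $M$, part (1) rules out every polynomial rate. Under A3 the complete-curve rate is $\rho_n$, and taking $\varepsilon=1/2$ shows that it is attainable if and only if $M\gtrsim n^{2/\{r(3\tau+1)\}}$. For $r>1$ this threshold is $n^{1/(2r)}$. The order proposed in \cite{shi} is therefore exact for differentiable predictors and bounded additive departures.

\section{Numerical Comparison}\label{sec:num}

Table \ref{tab} evaluates the formulas of Section \ref{sec:asy} for two Mat\'ern predictors. It involves no simulation. A rate entry $a$ stands for $n^{-a}$, and $0$ means slower than every power. An entry $a$ in the last two columns stands for $n^a$ grid points.

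\begin{table}[h]
\centering
\caption{Exponents of rates and grid sizes. The columns ``equal'' and ``best'' refer to a bounded number $M\ge r+1$ of points.}\label{tab}
\begin{tabular}{cc|ccc|cc}
\toprule
&&\multicolumn{3}{c|}{Separation rate}&\multicolumn{2}{c}{Grid size}\\
$r$&Class&complete&equal&best&threshold&$1/(2r)$\\
\midrule
$1/2$&$\G_2$&$6/13$&$6/17$&$6/17$&$4/13$&$1$\\
$1/2$&$\G_0$&$2/5$&$2/9$&$2/9$&$4/5$&$1$\\
$1/2$&$\G_*$&$2/7$&$0$&$0$&$4/7$&$1$\\
\midrule
$3/2$&$\G_2$&$5/11$&$5/13$&$15/37$&$4/33$&$1/3$\\
$3/2$&$\G_0$&$1/3$&$1/5$&$3/13$&$4/9$&$1/3$\\
$3/2$&$\G_*$&$1/4$&$0$&$0$&$1/3$&$1/3$\\
\bottomrule
\end{tabular}
\end{table}

The threshold is not monotone in the class. The class $\G_0$ is smaller than $\G_*$, so complete curves reveal finer departures in it, and a finer grid is needed to match them.

\section{Discussion}\label{sec:disc}

The number of readings that a model check needs depends on the departures to be detected, as well as on the smoothness of the curves. For time-homogeneous additive departures, the function $v$ captures the whole effect of the grid.

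Some questions remain. First, our test uses $\varrho$, $\gamma$ and the bounds $L,B$, and it is calibrated conservatively by Chebyshev's inequality. The lower bounds persist when these quantities are unknown, but we have not constructed an adaptive test. Second, the proofs use Gaussianity and constant variance, and the upper bounds need a bounded integrand. They do not cover unstandardized Brownian motion or the integrand $x^2e^{-x}$ itself. Third, except in the range stated in Theorem \ref{thm:main}, the lower bounds use a two-valued response. Independent errors might allow extra information to be drawn from the conditional variance. Finally, the two bounds of Theorem \ref{thm:surface} differ below the threshold, by a factor smaller than every power of $n$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:sigma}}

By Hilbert space duality, $\sigma(t)$ is the supremum of $\varphi(t)$ over the functions $\varphi$ in the unit ball of the RKHS that vanish on $\T$. This is the power function of kernel interpolation \cite{wendland}. Since $r$ is not an integer, the Sobolev embedding bounds the derivatives of such $\varphi$ up to order $p$, and the $(r-p)$-H\"older constant of $\varphi^{(p)}$, by $C$.

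Let $t\notin\T$, and order the grid points $z_1,z_2,\ldots$ by distance from $t$. With $l=\min\{M,p+1\}$, Newton's interpolation formula gives
\[
\varphi(t)=\varphi[t,z_1,\ldots,z_l]\prod_{i\le l}(t-z_i).
\]
If $l\le p$, the divided difference is bounded. If $l=p+1$, let $w\ge d_{p+1}$ be the diameter of its nodes. It equals $w^{-1}$ times a difference of two values of $\varphi^{(p)}/p!$ in their convex hull. So it is at most $Cw^{r-p-1}\le Cd_{p+1}^{r-p-1}$ in absolute value. This proves the upper bound in \eqref{sigma}.

For the lower bound, put $d=d_{p+1}\le1$, fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and let
\[
\varphi(s)=\chi\Big(\frac{s-t}{d}\Big)\prod_{i\le\min\{p,M\}}\frac{s-z_i}{d}.
\]
This function vanishes on $\T$. It is obtained by translating and dilating by $d$ a member of a fixed bounded subset of $H^{r+1/2}(\mathbb R)$, so its norm is at most $Cd^{-r}$. Also $|\varphi(t)|=d_1\cdots d_p\,d^{-p}$. This proves \eqref{sigma}.

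For $0<\kappa\le1$, let $S(t)=z_1(t)+\kappa\{t-z_1(t)\}$. This map contracts each nearest-neighbour cell into itself, so it multiplies Lebesgue measure by $\kappa$. We have $d_1(S(t))=\kappa d_1(t)$ and $d_i(S(t))\le d_i(t)+d_1(t)\le2d_i(t)$. The exponent of $d_1$ in \eqref{sigma} is $1/\tau$. Hence $\sigma(S(t))\le C\kappa^{1/\tau}\sigma(t)$ for some $C\ge1$. The choice $\kappa=(Ca)^{-\tau}$ gives \eqref{doubling}. \qed

\subsection{Proof of Lemma \ref{lem:eig}}

The embedding gives $\|X(s)-X(t)\|\le C|s-t|^{1/\tau}$. Applying \eqref{sigma} to the grid $\{s\}$ gives the reverse inequality. Thus
\begin{equation}\label{row}
1-\varrho(s,t)\asymp|s-t|^{2/\tau},\qquad
\sup_s\int_0^1e^{-q\{1-\varrho(s,t)\}/6}dt\le Cq^{-\tau/2}.
\end{equation}

Let $X'$ be a conditionally independent copy of $X$ given $\A$. The pair is jointly Gaussian, with $EX(s)X'(t)=\hat\varrho(s,t)$. For jointly normal standard variables $Z,Z'$ one has $EH_q(Z)H_{q'}(Z')=1\{q=q'\}(EZZ')^q$. Therefore
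\begin{equation}\label{chaos}
\|m_F\|^2=E\,\ell_F(X)\ell_F(X')=\sum_{q\ge2}\iint F_q(s)F_q(t)\hat\varrho(s,t)^q\,ds\,dt .
\end{equation}
The same formula with $\varrho$ gives $\|\ell_F\|^2$. It remains to find the order of $\lambda_q(\T)$.

Put $x=\{\sigma(s)^2+\sigma(t)^2\}/2$. The Cauchy--Schwarz inequality, applied to $\hat X$ and to $X-\hat X$, gives
\begin{equation}\label{cs}
|\hat\varrho(s,t)|\le1-x,\qquad|\hat\varrho(s,t)-\varrho(s,t)|\le x .
\end{equation}
Since $\varrho>0$, it follows that $\hat\varrho\ge\max\{x-1,-x\}\ge-1/2$. It also follows that
\begin{equation}\label{key}
|\hat\varrho(s,t)|\le\tfrac23(1-x)+\tfrac13(\varrho+x)
\le\exp\Big\{-\frac{1-\varrho(s,t)}3-\frac{\sigma(s)^2+\sigma(t)^2}6\Big\}.
\end{equation}
By \eqref{key}, \eqref{row} and \eqref{doubling},
\begin{align*}
\lambda_q(\T)&\le Cq^{-\tau/2}\int_0^1e^{-q\sigma(s)^2/6}ds\\
&\le Cq^{-\tau/2}\sum_{j\ge1}e^{-(j-1)^2/6}v(\sqrt q/j)\le Cq^{-\tau/2}v(\sqrt q).
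\end{align*}

Conversely, suppose that $\sigma(s)\le q^{-1/2}$ and $|t-s|\le q^{-\tau/2}$. Then $\sigma(t)\le\sigma(s)+\|X(t)-X(s)\|\le Cq^{-1/2}$, so $\hat\varrho(s,t)\ge1-C/q$ by \eqref{row} and \eqref{cs}. These pairs $(s,t)$ have measure at least $q^{-\tau/2}v(\sqrt q)$. Hence, for large $q$,
\[
\lambda_q(\T)\ge cq^{-\tau/2}v(\sqrt q)-2^{-q}.
\]
Since $v(\sqrt q)\ge cq^{-\tau/2}$, the last term can be absorbed for $q\ge q_0$, where $q_0$ does not depend on $\T$. For $q<q_0$, take any $z\in\T$. The variable $H_q(X(z))$ is $\A$-measurable and has norm one, so
\[
\lambda_q(\T)^{1/2}\ge E\{H_q(X(z))\,\ell_{H_q}\}=\int_0^1\varrho(z,t)^qdt\ge(\min\varrho)^{q_0}>0 .
\]
This completes the proof. \qed

\subsection{Approximation and cancellation}

For integers $b\ge0$, put $|g|_{-b}^2=\sum_q(1+q)^{-b}g_q^2$, so that $|g|_0$ is the norm of $L^2(\phi)$. Since $\tau\le2$, \eqref{doubling} gives
\[
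q^{-\tau/2}v(\sqrt q)\le CD^{-\tau}v(D)\max\{1,(D^2/q)^2\}.
\]
By Lemma \ref{lem:eig}, for every $D\ge1$,
\begin{equation}\label{visible}
\|m_g\|^2\le CD^{-\tau}v(D)\big(|g|_0^2+D^4|g|_{-2}^2\big).
\end{equation}

Suppose that $e$ vanishes outside disjoint bounded intervals $I$. Suppose also that on each of them $\max\phi/\min\phi\le C$, and that $e$ is orthogonal in $L^2(I,\phi)$ to the polynomials of degree less than $b$. Then
\begin{equation}\label{cancel}
|e|_{-b}^2\le C\sum_I|I|^{2b}\int_Ie^2\phi .
\end{equation}
Indeed, let $\varphi$ be a polynomial, and subtract from it on each $I$ a Taylor polynomial of degree $b-1$. The remainder has $L^2(I,\phi)$ norm at most $C|I|^b$ times that of $\varphi^{(b)}$. So $(\int e\varphi\phi)^2$ is at most the right side of \eqref{cancel} times $|\varphi^{(b)}|_0^2$. Now \eqref{cancel} follows by duality from
\begin{equation}\label{deriv}
|\varphi^{(b)}|_0^2=\sum_qq(q-1)\cdots(q-b+1)\varphi_q^2\le\sum_q(1+q)^b\varphi_q^2 .
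\end{equation}

\begin{lemma}\label{lem:approx}
Let $\pi_D$ be the projection of $L^2(\phi)$ onto $\mathcal S_D$. For $g\in\G_\gamma$,
\[
|g-\pi_Dg|_0+D^2|g-\pi_Dg|_{-2}\le CD^{-\gamma},\qquad\sum_{q>D^2}g_q^2\le CD^{-2\gamma}.
\]
\end{lemma}

\begin{proof}
Put $e=g-\pi_Dg$. A bin $I\subset[j,j+1]$ has length at most $(1+j^2)/D$, so $\log\phi$ varies by at most $4$ on it. Taylor's theorem, or boundedness when $\gamma=0$, gives $\int_Ie^2\phi\le C|I|^{2\gamma}\int_I\phi$. Sum over the bins, using \eqref{cancel} with $b=2$ and the finiteness of normal moments. Outside the bins, $e=g$ is bounded and the normal mass is smaller than every power of $1/D$. This proves the first claim.

The second claim is trivial if $\gamma=0$. Otherwise put $b=\lceil\gamma\rceil$. Convolve $g$ at scale $1/D$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\ldots,b-1$ vanish. The result $\tilde g$ satisfies $\sup|g-\tilde g|\le CD^{-\gamma}$ and $\sup|\tilde g^{(b)}|\le CD^{b-\gamma}$. The identity in \eqref{deriv} gives $\sum_{q>D^2}\tilde g_q^2\le CD^{-2\gamma}$ when $D^2\ge2b$. Smaller $D$ only affect the constant.
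\end{proof}

The lower bounds use the following bumps. Fix $b\ge2$ and a nonzero $\psi\in C_c^\infty(0,1)$ whose moments of orders $0,\ldots,b-1$ vanish. Put
\[
\psi_j(x)=\psi(Dx-j)/\phi(x),\qquad j=0,\ldots,D-1 .
\]
They have disjoint supports in $[0,1]$. Every $g=\sum_jw_j\psi_j$ has $g_0=g_1=0$, and
\begin{equation}\label{bump}
|g|_0^2\asymp\frac1D\sum_jw_j^2,\qquad|g|_{-b}\le CD^{-b}|g|_0,\qquad\sum_{2\le q\le CD^2}g_q^2\ge\tfrac12|g|_0^2 .
\end{equation}
The second relation is \eqref{cancel}. The third is Markov's inequality applied to $\sum_qqg_q^2=|g'|_0^2\le CD^2|g|_0^2$.

\subsection{Two testing lemmas}

\begin{lemma}\label{lem:upper}
There are constants $K,C_1,n_0$ with the following property. If $n\ge n_0$ and $N\le n^{5/4}$, the test \eqref{stat} has level at most $\alpha/2$. It has power at least $1-\alpha/2$ against every $F\in\G_*$ such that
\[
\|m_F\|^2\ge C_1\sqrt N/n,\qquad\mathrm{dist}(m_F,\V)^2\le\|m_F\|^2/2 .
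\]
\end{lemma}

\begin{proof}
The null hypothesis is the case $F=0$. Write $E(Y\mid\A)=A+m_F$, where $A=\mu+\int F_0+\la\hat X,\beta+F_1\ra$. The eigenvalues of $\hat\varrho$ sum to at most one, so the $j$th is at most $1/j$. Also $E(Y\xi_j)=E(A\xi_j)$ and $E(Y^2\xi_j^2)\le C$. Hence $E\|\hat A-A\|^2\le Cn^{-1/2}$. We condition on a first subsample with $\|\hat A-A\|\le n^{-1/6}$. This excludes an event of probability at most $Cn^{-1/6}$.

Write $R=W+R'$, where
\[
W=\mu+\la\hat X,\beta\ra-\hat A,\qquad R'=\la X-\hat X,\beta\ra+\int_0^1F(t,X(t))dt+\eta .
\]
Then $E(R'^2\mid\A)\le C$, because $X-\hat X$ is independent of $\A$. The variable $W$ is normal and $\A$-measurable, and
\[
|W|\le L+|A-\hat A+m_F| .
\]
We choose a level $\Lambda\ge1$ such that
\begin{equation}\label{trunc}
E\big[(1+W^2)1\{|W|>\Lambda\}\big]\le n^{-2}.
\end{equation}
If $\|m_F\|\le n^{-1/6}$, then $P(|W|>L+1)\le4n^{-1/3}$. For a normal variable this forces $|EW|\le L+1$ and $\mathrm{Var}\,W\le C/\log n$, so a constant $\Lambda$ suffices. Otherwise we use $\|W\|\le C$ and take $\Lambda=\log n$.

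Replace $R$ in \eqref{stat} by $\tilde R=R-W1\{|W|>\Lambda\}$, and call the result $\tilde U$. By \eqref{trunc}, $P(\tilde U\ne U_n)\le1/n$. Let $\theta$ be the squared norm of the projection of $m_F$ on $\V$, and put $\tilde\theta=|E(\tilde R\Phi)|^2$. Since $A-\hat A$ is orthogonal to $\V$, \eqref{trunc} gives $|\tilde\theta^{1/2}-\theta^{1/2}|\le1/n$. The matrix $E(\tilde R^2\Phi\Phi^T)$ has operator norm at most $C\Lambda^2$. The variance formula for $U$-statistics therefore gives
\[
E\tilde U=\tilde\theta,\qquad\mathrm{Var}\,\tilde U\le C\Lambda^4\big(\tilde\theta/n+N/n^2\big).
\]

Under $H_0$, $\Lambda$ is constant and $\tilde\theta\le n^{-2}$. Chebyshev's inequality gives the level for large $K$. Under the stated alternatives, $\tilde\theta\ge\|m_F\|^2/4$, which exceeds $2K\sqrt N/n$ for large $C_1$. So
\[
P(\tilde U\le K\sqrt N/n)\le C\Lambda^4\big\{(n\tilde\theta)^{-1}+N(n\tilde\theta)^{-2}\big\}.
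\]
If $\Lambda$ is constant, this is small for large $C_1$. If $\Lambda=\log n$, then $\tilde\theta\ge n^{-1/3}/4$, and the bound is $O(n^{-1/12}\log^4n)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\Psi_1,\ldots,\Psi_N$ be functions of $(t,x)$ whose Hermite coefficients of orders $0$ and $1$ vanish. Suppose that $F_\zeta=\sum_j\zeta_j\Psi_j$ lies in $\G$ and is bounded by $B$ for all $\zeta\in\{-1,1\}^N$. Let $\Gamma$ be the Gram matrix of the $m_{\Psi_j}$. There is $c_0>0$, depending only on $\alpha$ and $B$, for which the following holds. If $n\|\Gamma\|_\HS\le c_0$, and $\Delta(F_\zeta)\ge\delta$ for all but a fraction $c_0$ of the $\zeta$, then $\delta_n(\G,\T)\ge\delta$.

The conclusion holds with $\mu=0$ and $\beta=0$. It also holds for independent $N(0,B^2)$ errors if, in addition,
\begin{equation}\label{gauss}
n\max_\zeta\sup|F_\zeta|^2\cdot\max_\zeta\Delta(F_\zeta)^2\le c_0 .
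\end{equation}
\end{lemma}

\begin{proof}
Let $P(Y=\pm B\mid X)=(1\pm\ell_F/B)/2$, with $F=0$ under the null hypothesis and $F=F_\zeta$ under the alternative. These laws satisfy A2 with $\mu=0$ and $\beta=0$. The likelihood ratio of one observation is $1+Ym_{F_\zeta}/B^2$. The null expectation of the product of two such ratios is $1+\zeta^T\Gamma\zeta'/B^2\ge0$.

Let $\chi^2$ be the chi-squared divergence of the uniform mixture over $\zeta$ from the null law of the sample. Put $Q=n\Gamma/B^2$, and let $Z$ be a standard normal vector. Using $\cosh x\le e^{x^2/2}$ twice,
\[
1+\chi^2\le Ee^{\zeta^TQ\zeta'}\le Ee^{|Q\zeta'|^2/2}=Ee^{Z^TQ\zeta'}\le Ee^{|QZ|^2/2}\le(1-\|Q\|_\HS^2)^{-1/2}.
\]
The two maximal error probabilities of any test sum to at least $1-\sqrt{\chi^2}-c_0$. This exceeds $\alpha$ when $c_0$ is small.

For normal errors, the null expectation of the product of two ratios is $E\exp\{\ell_{F_\zeta}(X)\ell_{F_{\zeta'}}(X')/B^2\}$, with $X'$ as in \eqref{chaos}. We have $e^x\le1+x+x^2$ for $|x|\le1$. By \eqref{gauss}, the expectation is at most $1+\zeta^T\Gamma\zeta'/B^2+c_0/(nB^4)$. The bound on $1+\chi^2$ is thus multiplied by at most $e^{c_0/B^4}$, and the conclusion follows as before.
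\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bound.} Let $D=D_n$. Then $D\le n^{2/3}$ and $N\le CD$. By Lemmas \ref{lem:eig} and \ref{lem:approx} and the monotonicity of $v$,
\[
\|m_g\|^2\ge c\,v(D)\sum_{2\le q\le D^2}\lambda_q(\I)g_q^2\ge c\,v(D)\{\Delta(g)^2-CD^{-2\nu}\}.
\]
By \eqref{visible} and Lemma \ref{lem:approx},
\[
\mathrm{dist}(m_g,\V)^2\le\|m_{g-\pi_Dg}\|^2\le Cv(D)D^{-2\nu}.
\]
The definition of $D_n$ gives $\sqrt N/n\le Cv(D)D^{-2\nu}$. So Lemma \ref{lem:upper} applies whenever $\Delta(g)$ exceeds a large constant multiple of $D^{-\nu}$.

\emph{Lower bound.} Let $D=D_n+1$, so that $nv(D)<D^{2\nu+1/2}$. Take the bumps with $b=2$, and put $\Psi_j=aD^{-\gamma}\psi_j$ for a small constant $a>0$. The $i$th derivative of $F_\zeta$ is bounded by $CaD^{i-\gamma}$ for $0\le i\le\lceil\gamma\rceil$. Hence $F_\zeta\in\G_\gamma$ and $|F_\zeta|\le B$ when $a$ is small.

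By \eqref{bump}, Lemma \ref{lem:eig}, and \eqref{visible} for complete curves, $\Delta(F_\zeta)^2\asymp a^2D^{-2\nu}$ for every $\zeta$. By \eqref{visible} and \eqref{bump}, the operator norm of $\Gamma$ is at most $Ca^2v(D)D^{-2\nu-1}$. Thus
\[
n\|\Gamma\|_\HS\le Ca^2\,nv(D)D^{-2\nu-1/2}\le Ca^2 ,
\]
and Lemma \ref{lem:lower} applies for small $a$. Finally, \eqref{doubling} gives $n\le CD^{2\nu+1/2+\tau}$. The left side of \eqref{gauss} is therefore at most $Ca^4D^{1/2+\tau-2\gamma}$, which is at most $Ca^4$ when $\gamma\ge1/4+\tau/2$. \qed

\subsection{Proof of Theorem \ref{thm:grid}}

By Theorem \ref{thm:main}, it suffices to find the order of $D_n$. Part (1) follows from $v(u)\ge cu^{-\tau}$ for $u\ge1$.

On $\T_M$ we have $d_i(t)\asymp1/M$ for $2\le i\le p+1$. So \eqref{sigma} gives $\sigma(t)\asymp M^{-r}\{Md_1(t)\}^{1/\tau}$, and $v(u)\asymp\min\{1,(M^r/u)^\tau\}$. Hence
\[
D_n\asymp\min\big\{n^{2/(4\nu+1)},\,(nM^{r\tau})^{2/(4\nu+1+2\tau)}\big\},
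\]
which proves (2).

On any grid, \eqref{sigma} gives $\sigma(t)\ge cd_1(t)^r$. So $v(u)\le\min\{1,CMu^{-1/r}\}$ and $D_n\le Cu_*$, where
\[
u_*=\min\big\{n^{2/(4\nu+1)},\,(nM)^{2/(4\nu+1+2/r)}\big\}.
\]
Now let $M\ge r+1$. Place the points from $0$ onwards with spacing $\min\{1/(M-1),c'u_*^{-1/r}\}$. For a small constant $c'$, \eqref{sigma} gives $\sigma\le1/u_*$ on their convex hull. Thus $v(u_*)\ge c\min\{1,Mu_*^{-1/r}\}$, and $nv(u_*)\ge cu_*^{2\nu+1/2}$. Since $v$ is nonincreasing, $D_n\ge cu_*$. This proves (3).

In both (2) and (3), the second term is at most of the order of the first exactly when $M\gtrsim M_n^*$. This proves (4). \qed

\subsection{Proof of Theorem \ref{thm:surface}}

We use Schur's test: if the absolute row integrals of a symmetric kernel are at most $\kappa$, then so is its operator norm. Put $u_0=n^{2/(3\tau+1)}$, so that $\rho_n=u_0^{-\tau/2}$. Given $D$, cut $\I$ into $J=\lceil D^\tau\rceil$ equal cells.

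\emph{Part (1).} Constants may depend on $\varepsilon$. Put
\[
u_1=\min\{u_0,M^r\},\quad D=\lceil u_0^\varepsilon u_1^{1-\varepsilon}\rceil,\quad\kappa=\min\{1,M^r/D\},\quad l=\lceil2/\varepsilon\rceil .
\]
Then $\kappa\le(u_1/u_0)^\varepsilon$ and $nD^{-(3\tau+1)/2}\le(u_0/u_1)^4$. Hence
\begin{equation}\label{choice}
nD^{-(3\tau+1)/2}\kappa^{2l}\le1 .
\end{equation}
Let $\Omega=\{t:d_1(t)\ge1/(4M)\}$, or $\Omega=\I$ for complete curves. It has measure at least $1/2$, and $\sigma\ge cM^{-r}$ on it. Let $\Omega_i$ be its intersection with the $i$th cell. With the bumps of order $b=l+1$, define the $N=JD$ functions
\[
\Psi_{ij}(t,x)=a\,1_{\Omega_i}(t)\psi_j(x).
\]
For small $a$, every $F_\zeta$ is bounded by $\min\{L,B\}$.

By \eqref{key}, \eqref{row} and Schur's test, the kernel $\hat\varrho^q$ on $\Omega\times\Omega$ has operator norm at most
\[
Cq^{-\tau/2}e^{-cqM^{-2r}}\le CD^{-\tau}\kappa^{2l}\max\{1,(D^2/q)^{b}\}.
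\]
So \eqref{chaos} and \eqref{bump} give $\|m_F\|^2\le Ca^2D^{-\tau}\kappa^{2l}N^{-1}\sum w_{ij}^2$ for $F=\sum w_{ij}\Psi_{ij}$. By \eqref{choice},
\[
n\|\Gamma\|_\HS\le Ca^2nD^{-\tau}\kappa^{2l}N^{-1/2}\le Ca^2 .
\]

Let $\Gamma'$ be the Gram matrix of the $\ell_{\Psi_{ij}}$. The same argument with $\varrho$ in place of $\hat\varrho$ gives $\|\Gamma'\|_\HS\le Ca^2D^{-\tau}N^{-1/2}$. If $q\le CD^2$ and $s,t$ lie in one cell, then $\varrho(s,t)^q\ge c$, by \eqref{row} and $\min\varrho>0$. So \eqref{chaos} and \eqref{bump} give
\[
\mathrm{tr}\,\Gamma'\ge ca^2\sum_i\mathrm{Leb}(\Omega_i)^2\ge ca^2/J\ge ca^2D^{-\tau}.
\]
For uniform signs, $\Delta(F_\zeta)^2=\zeta^T\Gamma'\zeta$ has mean $\mathrm{tr}\,\Gamma'$ and variance at most $2\|\Gamma'\|_\HS^2$. Thus $\Delta(F_\zeta)^2\ge ca^2D^{-\tau}$ for all but a fraction $C/N$ of the signs. This fraction tends to zero uniformly in $\T$, because $D\ge u_0^\varepsilon$. Lemma \ref{lem:lower} applies for small $a$, and $D^{-\tau/2}\asymp\rho_n^\varepsilon\rho_{n,M}^{1-\varepsilon}$.

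\emph{Part (2).} Here $\bar\sigma:=\sup_t\sigma(t)\le CM^{-r}$. By \eqref{cs} and \eqref{key}, for $q\ge2$,
\[
|\varrho^q-\hat\varrho^q|\le\min\{2,q\bar\sigma^2\}\,e^{-q(1-\varrho)/6}.
\]
By Schur's test, this kernel has operator norm at most $C\min\{1,q\bar\sigma^2\}q^{-\tau/2}$. Since $\tau\le2$, that is at most $C\bar\sigma^\tau$. As $\sum_q\int F_q^2\le L^2$, formula \eqref{chaos} gives
\begin{equation}\label{loss}
\|m_F\|^2\ge\Delta(F)^2-CM^{-r\tau}.
\end{equation}

Take $D=\lceil u_0\rceil$. Let $\mathcal S$ consist of the functions that, on each cell, do not depend on $t$ and belong to $\mathcal S_D$, defined with $\gamma=0$. Then $N\le CD^{1+\tau}\le Cn$ and $\sqrt N/n\le CD^{-\tau}$. Let $\bar F(t,x)$ be the average of $F(\cdot,x)$ over the cell of $t$. Put $\tilde F(t,\cdot)=\pi_D\bar F(t,\cdot)$, so that $\tilde F\in\mathcal S$.

For $e=\bar F-\tilde F$, Schur's test and Lemma \ref{lem:approx} give
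\[
\|\ell_e\|^2\le C\int_0^1\sum_{q\ge2}q^{-\tau/2}e_q(t)^2dt
\le CD^{-\tau}\int_0^1\big(|e(t,\cdot)|_0^2+D^4|e(t,\cdot)|_{-2}^2\big)dt\le CD^{-\tau}.
\]
For $e=F-\bar F$, each $e_q$ has mean zero on every cell. In \eqref{chaos} we may therefore replace $\varrho_0(s-t)^q$ by $\varrho_0(s-t)^q-\varrho_0(\bar s-t)^q$, where $\bar s$ is the left endpoint of the cell of $s$. This difference is bounded by $\omega_q(s-t)$, where $\omega_q(x)$ is the variation of $\varrho_0^q$ on $[x-1/J,x]\cap[-1,1]$. By A3, the variation on $[-1,1]$ is at most $2$, so $\int\omega_q\le2/J$. Young's inequality gives $\|\ell_e\|^2\le8L^2/J$.

It follows that $\mathrm{dist}(m_F,\V)^2\le\|\ell_{F-\tilde F}\|^2\le CD^{-\tau}\le C\rho_n^2$. Together with \eqref{loss}, this shows that Lemma \ref{lem:upper} applies whenever $\Delta(F)$ exceeds a large constant multiple of $\rho_{n,M}$. \qed

\end{document}
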